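\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\newcommand{\bfeta}{\boldsymbol{\eta}}
\newcommand{\bfxi}{\boldsymbol{\xi}}
\newcommand{\ua}{\mathbf{u}_{\alpha}}
\newcommand{\uB}{\mathbf{u}_{\mathcal{B}}}
\newcommand{\ind}{\mathbb{I}}

\title{\bf A Short Proof of Uniform Ergodicity\\ for the Cox-Polya-Gamma Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian survival models are commonly fitted by Markov chain Monte Carlo, and
error estimates for the output depend on how the chain converges. Ren, Morris
and Barnett introduced the Cox-Polya-Gamma (Cox-PG) Gibbs sampler for multilevel
Cox regression. Their main theorem states that it is uniformly ergodic. We give
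a short, self-contained proof with two steps. First, we write the augmented
posterior as a product measure times weights that lie in $[0,1]$ and are
nonincreasing in the auxiliary variables. Second, Chebyshev's inequality for
monotone functions shows that the transition density is at least an explicit
constant times the posterior density. The Polya-gamma, beta and gamma updates
are all handled by this one inequality, with no matrix inequalities, estimates
of special functions or drift conditions. The proof removes a restriction on the
gamma shape parameter. It also gives the existence of the posterior moment
generating function and uniform ergodicity of the Metropolis-corrected sampler.
\end{abstract}

\section{Introduction}

The proportional hazards model \citep{cox} is the standard regression model for
censored event times. To fit its multilevel versions with Gaussian updates,
\citet{ren} proposed the Cox-PG algorithm. This Gibbs sampler uses three kinds
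of auxiliary variables: Polya-gamma (PG) variables \citep{psw} for a negative
binomial kernel, beta slice variables for the slopes of the baseline log
cumulative hazard, and a gamma precision for the random effects. Theorem 1 of
\citet{ren} states that the sampler is uniformly ergodic, a property that gives
central limit theorems for all square integrable functions of the chain
\citep{jones}.

Their proof builds on the analyses of logistic regression by \citet{choi} and of
logistic mixed models by \citet{wang}. It bounds a Gaussian density from below
using determinants and the Loewner order. It then treats each kind of auxiliary
variable separately, by hyperbolic cosine inequalities, by an incomplete gamma
estimate from \citet{wang}, and by a slice sampler calculation from
\citet{mira}. For logistic regression, \citet{brown} recently found an easier
route, which also controls unbounded functions. They combine a uniform drift
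condition with a minorization on a ball to minorize the two-step kernel. Their
drift bound uses the moments of an untruncated Gaussian whose linear term is
free of the PG variables, and the Cox-PG update has neither feature. Within the
same framework they give a qualitative criterion for two-variable Gibbs
samplers, based on the form of the target.

We also work from the form of the target, but obtain a one-step minorization
directly, with no moment bound or small set. The closest earlier idea is the
theorem of \citet{mira} that slice samplers with bounded factors are uniformly
ergodic; see also \citet{rr99} on the monotonicity of slice samplers. In a slice
sampler, each auxiliary variable is tied to the parameter by an indicator
function. Our Lemma~\ref{lm1} replaces the indicator by any nonincreasing weight
with values in $[0,1]$, and all three kinds of Cox-PG auxiliary variables turn
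out to have this form. The tools are classical: Chebyshev's inequality for
similarly ordered functions \citep[Section 2.17]{hlp} and Doeblin's argument
\citep[Theorem 8]{rr04}. Each takes a few lines, and we prove both where they
are used.

Section~\ref{method} describes the sampler and Section~\ref{theory} states the
theorems. Sections~\ref{mh} and~\ref{ext} treat the Metropolis correction and
other variants. Complete proofs are in the supplement.

\section{Method: the sampler and its target}\label{method}

We follow the notation of \citet{ren}. Subject $i\in\{1,\dots,N\}$ has study
time $t_i$, event indicator $y_i\in\{0,1\}$ and log cumulative hazard
$\mathbf{m}_i^\top\bfeta$, where $\mathbf{m}_i^\top$ is row $i$ of a design
matrix $\mathbf{M}$ and
$\bfeta=[\ua^\top,\boldsymbol{\beta}^\top,\uB^\top]^\top\in\mathbb{R}^{J+P+M}$.
The baseline log cumulative hazard has slope $u_{\alpha,j}>0$ on the $j$th of
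$J$ time intervals, which contains $n_{\alpha,j}$ events. The vectors
$\boldsymbol{\beta}$ and $\uB$ hold the regression coefficients and the random
effects. For a fixed frailty parameter $\epsilon>0$, put
\[
\eta_\epsilon=-\log\epsilon,\qquad
\psi_i=\mathbf{m}_i^\top\bfeta+\eta_\epsilon,\qquad
\kappa_i=(y_i-\epsilon)/2 .
\]

Given the random effect precision $\tau$, the prior of $\bfeta$ is the truncated
normal $\mathrm{TN}\{\mathbf{b},\mathbf{A}(\tau)^{-1},\mathcal{C}_0\}$. Here
$\mathbf{A}(\tau)=\boldsymbol{\Sigma}_0^{-1}\oplus\tau\mathbf{I}_M$ with
$\boldsymbol{\Sigma}_0$ positive definite, and the last $M$ entries of
$\mathbf{b}$ are zero. The state space $\mathcal{C}_0$ is a convex Borel set
with nonempty interior that constrains only $(\ua,\boldsymbol{\beta})$. The
prior of $\tau$ is the truncated gamma $\mathrm{TG}(a_0,b_0,\tau_0)$. Writing
$a=a_0+M/2$, the posterior $\Pi(\cdot\mid\mathbf{y})$ has density
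\begin{equation}\label{post}
\begin{split}
\pi(\bfeta\mid\mathbf{y})\propto{}&
\ind(\bfeta\in\mathcal{C}_0)\prod_{j=1}^J u_{\alpha,j}^{n_{\alpha,j}}
\prod_{i=1}^N\frac{e^{y_i\psi_i}}{(1+e^{\psi_i})^{y_i+\epsilon}}\\
&\times\int_{\tau_0}^\infty
\exp\left\{-\tfrac12(\bfeta-\mathbf{b})^\top\mathbf{A}(\tau)(\bfeta-\mathbf{b})\right\}
\tau^{a-1}e^{-b_0\tau}\,d\tau .
\end{split}
\end{equation}

One iteration of the Cox-PG algorithm draws the auxiliary variables
independently given the current $\bfeta$, and then draws a new $\bfeta$:
\begin{equation}\label{mcmc}
\begin{aligned}
(\omega_i\mid\bfeta)&\sim\mathrm{PG}(y_i+\epsilon,\psi_i),& i&=1,\dots,N,\\
(v_j\mid\bfeta)&\sim\mathrm{B}(u_{\alpha,j},n_{\alpha,j},1),& j&=1,\dots,J,\\
(\tau\mid\bfeta)&\sim\mathrm{TG}(a,\,b_0+\|\uB\|^2/2,\,\tau_0),\\
(\bfeta\mid\boldsymbol{\omega},\mathbf{v},\tau)&\sim
\mathrm{TN}\left(\mathbf{Q}^{-1}\boldsymbol{\mu},\,\mathbf{Q}^{-1},\,
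\mathcal{C}_0\cap\{\mathbf{v}\le\ua\}\right),
\end{aligned}
\end{equation}
where
\[
\mathbf{Q}=\mathbf{M}^\top\operatorname{diag}(\boldsymbol{\omega})\mathbf{M}+\mathbf{A}(\tau),
\qquad
\boldsymbol{\mu}=\mathbf{M}^\top(\boldsymbol{\kappa}-\eta_\epsilon\boldsymbol{\omega})
+\mathbf{A}(\tau)\mathbf{b}.
\]
The PG, scaled beta and truncated gamma laws are recalled in
Definitions~\ref{def1}--\ref{def3}. The last draw is well defined: almost surely
$\mathbf{v}$ lies strictly below the current $\ua$, and every point of
$\mathcal{C}_0$ is a limit of interior points, so the truncation set has
positive volume.

\section{Theoretical results: minorization by the posterior}\label{theory}

Let $k(\bfeta\mid\bfeta')$ be the density of the move from $\bfeta'$ to $\bfeta$
under \eqref{mcmc}, and let $K^n$ be the $n$-step kernel. The chain is
\emph{uniformly ergodic} if, for some $V<\infty$ and $r<1$,
\[
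\|K^n(\bfeta',\cdot)-\Pi(\cdot\mid\mathbf{y})\|_{\mathrm{TV}}
=\sup_{A}|K^n(\bfeta',A)-\Pi(A\mid\mathbf{y})|\le Vr^n
\]
for all $n\ge1$ and $\bfeta'\in\mathcal{C}_0$. We use two conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The truncated gamma prior has $b_0>0$ and $\tau_0>0$.
\item There is a finite vector $\ua^+$ with
$\mathcal{C}_0\subseteq\{\bfeta:\mathbf{0}<\ua<\ua^+\}$.
\end{enumerate}
These follow from the conditions with the same labels in \citet{ren}, which also
require $a_0+M/2\ge1$ and a Lipschitz spline basis. We assume nothing about the
design matrix.

The convergence rate is expressed through the truncated normal probability
density
\begin{equation}\label{f}
f(\bfeta)\propto\ind(\bfeta\in\mathcal{C}_0)
\exp\left\{\boldsymbol{\kappa}^\top\mathbf{M}\bfeta
-\tfrac12(\bfeta-\mathbf{b})^\top\mathbf{A}(\tau_0)(\bfeta-\mathbf{b})\right\}
\end{equation}
and the function $G:\mathcal{C}_0\to(0,1]$ given by
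\begin{equation}\label{G}
G(\bfeta)=\prod_{i=1}^N\{\cosh(\psi_i/2)\}^{-(y_i+\epsilon)}
\times\prod_{j=1}^J\left(\frac{u_{\alpha,j}}{u^+_{\alpha,j}}\right)^{n_{\alpha,j}}
\times\mathbb{E}\,e^{-(T-\tau_0)\|\uB\|^2/2},
\end{equation}
where the expectation is over $T\sim\mathrm{TG}(a,b_0,\tau_0)$.

\begin{theorem}\label{thm1}
Assume (C1) and (C2), and let
$\delta=\int_{\mathcal{C}_0}f(\bfeta)G(\bfeta)\,d\bfeta\in(0,1]$. For all
$\bfeta,\bfeta'\in\mathcal{C}_0$ and $n\ge1$,
\[
k(\bfeta\mid\bfeta')\ge\delta\,\pi(\bfeta\mid\mathbf{y})
\qquad\text{and}\qquad
\|K^n(\bfeta',\cdot)-\Pi(\cdot\mid\mathbf{y})\|_{\mathrm{TV}}\le(1-\delta)^n .
\]
In particular, the Cox-PG sampler \eqref{mcmc} is uniformly ergodic.
\end{theorem}

\begin{theorem}\label{thm2}
Assume (C1) and (C2). Then the posterior \eqref{post} has a finite moment
generating function on all of $\mathbb{R}^{J+P+M}$.
\end{theorem}

These results contain Theorems 1 and 2 of \citet{ren}. If the auxiliary
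variables are kept as part of the state, the total variation bound holds with
exponent $n-1$, because the $n$th full state is obtained from $\bfeta^{(n-1)}$
by a fixed kernel. Without random effects, $\tau$ is omitted and (C1) is not
needed.

The upper bound in (C2) cannot be dropped. Suppose that $n_{\alpha,j}\ge1$ and
that $u_{\alpha,j}$ is unbounded on $\mathcal{C}_0$. By \eqref{mcmc},
$u_{\alpha,j}^{(n)}$ is at least $u_{\alpha,j}^{(0)}$ times a product of $n$
independent $\mathrm{Beta}(n_{\alpha,j},1)$ variables. For each fixed $n$, the
total variation distance therefore tends to $1$ as
$u_{\alpha,j}^{(0)}\to\infty$.

\section{Uniform ergodicity after bias removal}\label{mh}

The posterior \eqref{post} includes a gamma frailty. The proportional hazards
posterior without it is
$\pi_{\mathrm{PH}}(\bfeta\mid\mathbf{y})\propto\pi(\bfeta\mid\mathbf{y})W(\bfeta)$,
where
\[
W(\bfeta)=\prod_{i=1}^N e^{-\lambda_i-y_i/\epsilon}
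(1+\lambda_i/\epsilon)^{y_i+\epsilon},
\qquad\lambda_i=\exp(\mathbf{m}_i^\top\bfeta).
\]
Following \citet{duan}, \citet{ren} treat \eqref{mcmc} as a proposal and accept
the move from $\bfeta'$ to $\bfeta$ with probability
$\min\{1,W(\bfeta)/W(\bfeta')\}$. They recommend this version as the default,
although their theorem concerns the uncorrected chain. Theorem~\ref{thm1} lets
us apply the usual argument for independence samplers \citep{mengersen}.

\begin{corollary}\label{cor1}
Assume (C1) and (C2). From every starting point in $\mathcal{C}_0$, the law of
the corrected chain after $n$ steps is within $(1-\delta_{\mathrm{PH}})^n$ of
$\pi_{\mathrm{PH}}$ in total variation, where
$\delta_{\mathrm{PH}}=\int_{\mathcal{C}_0}fGW\,d\bfeta>0$.
\end{corollary}

\section{Other extensions of the proof}\label{ext}

The proof of Theorem~\ref{thm1} assigns a reference law and a weight to each
auxiliary variable, as listed in \eqref{table}. Several variants need only a
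change to that list or to $f$.

\textit{Case weights.} For positive weights $w_i$, multiply $y_i+\epsilon$ and
$\kappa_i$ by $w_i$, and let $n_{\alpha,j}$ be the weighted event count. The
proof does not require any of these to be integers.

\textit{General monotone splines.} For a spline basis $\mathbf{z}_\alpha(t)$
whose derivative $\mathbf{d}_i$ at each event time is nonnegative and nonzero,
the sampler uses one slice variable
$\nu_i\sim\mathrm{U}(0,\mathbf{d}_i^\top\ua)$ per event. Take the reference law
$\mathrm{U}(0,\mathbf{d}_i^\top\ua^+)$ and the weight
$\ind(\nu_i\le\mathbf{d}_i^\top\ua)$.

\textit{Logistic models.} For $y_i$ successes in $n_i$ trials, use PG shape
$n_i$ and $\kappa_i=y_i-n_i/2$. Omit the offset, the constraints and the slice
variables, and use one precision for each variance component. This recovers the
uniform ergodicity theorems of \citet{choi} and \citet{wang}, the latter without
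its condition on the gamma shapes.

\section{Discussion}

Uniform ergodicity of the Cox-PG algorithm rests on one fact: each auxiliary
variable interacts with the parameter through a bounded monotone weight.
Condition (C1) bounds the weight of the precision, and (C2) supplies a reference
probability law for the slice variables. The particular PG, beta and gamma
distributions serve only to identify the sampler and its target. The constant
$\delta$ is the acceptance rate of a rejection sampler that proposes from $f$
and accepts with probability $G$. It can be extremely small for large samples or
vague priors, so it should not be read as a practical guide to run length.

\begin{thebibliography}{99}

\bibitem[Brown and Khare(2026)]{brown}
Brown, A. and Khare, K. (2026), `Hyper-V uniform ergodicity of Markov chains',
arXiv:2608.12738.

\bibitem[Choi and Hobert(2013)]{choi}
Choi, H. M. and Hobert, J. P. (2013), `The Polya-Gamma Gibbs sampler for
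Bayesian logistic regression is uniformly ergodic', \emph{Electronic Journal of
Statistics} \textbf{7}, 2054--2064.

\bibitem[Cox(1972)]{cox}
Cox, D. R. (1972), `Regression models and life-tables', \emph{Journal of the
Royal Statistical Society, Series B} \textbf{34}, 187--220.

\bibitem[Duan et~al.(2018)]{duan}
Duan, L. L., Johndrow, J. E. and Dunson, D. B. (2018), `Scaling up data
augmentation MCMC via calibration', \emph{Journal of Machine Learning Research}
\textbf{19}(64), 1--34.

\bibitem[Hardy et~al.(1952)]{hlp}
Hardy, G. H., Littlewood, J. E. and P\'olya, G. (1952), \emph{Inequalities},
2nd edn, Cambridge University Press.

\bibitem[Jones(2004)]{jones}
Jones, G. L. (2004), `On the Markov chain central limit theorem',
\emph{Probability Surveys} \textbf{1}, 299--320.

\bibitem[Mengersen and Tweedie(1996)]{mengersen}
Mengersen, K. L. and Tweedie, R. L. (1996), `Rates of convergence of the
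Hastings and Metropolis algorithms', \emph{Annals of Statistics} \textbf{24},
101--121.

\bibitem[Mira and Tierney(2002)]{mira}
Mira, A. and Tierney, L. (2002), `Efficiency and convergence properties of slice
samplers', \emph{Scandinavian Journal of Statistics} \textbf{29}, 1--12.

\bibitem[Polson et~al.(2013)]{psw}
Polson, N. G., Scott, J. G. and Windle, J. (2013), `Bayesian inference for
logistic models using P\'olya-Gamma latent variables', \emph{Journal of the
American Statistical Association} \textbf{108}, 1339--1349.

\bibitem[Ren et~al.(2024)]{ren}
Ren, B., Morris, J. S. and Barnett, I. (2024), `The Cox-Polya-Gamma algorithm
for flexible Bayesian inference of multilevel survival models',
arXiv:2402.15060.

\bibitem[Roberts and Rosenthal(1999)]{rr99}
Roberts, G. O. and Rosenthal, J. S. (1999), `Convergence of slice sampler Markov
chains', \emph{Journal of the Royal Statistical Society, Series B} \textbf{61},
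643--660.

\bibitem[Roberts and Rosenthal(2004)]{rr04}
Roberts, G. O. and Rosenthal, J. S. (2004), `General state space Markov chains
and MCMC algorithms', \emph{Probability Surveys} \textbf{1}, 20--71.

\bibitem[Wang and Roy(2018)]{wang}
Wang, X. and Roy, V. (2018), `Analysis of the P\'olya-Gamma block Gibbs sampler
for Bayesian logistic linear mixed models', \emph{Statistics \& Probability
Letters} \textbf{137}, 251--256.

\end{thebibliography}

\newpage
\section*{Supplement}
\subsection*{Appendix: Proofs}

We recall the three distributions in \eqref{mcmc} and then prove one lemma. To
\emph{reweight} a probability measure by a nonnegative function means to
multiply by that function and normalize.

\begin{definition}\label{def1}
Polya-gamma law \citep{psw}: for $b>0$, $\mathrm{PG}(b,0)$ is the law on
$(0,\infty)$ with $\mathbb{E}\,e^{-c^2\omega/2}=\{\cosh(c/2)\}^{-b}$ for all
real $c$. Reweighting it by $e^{-c^2\omega/2}$ gives $\mathrm{PG}(b,c)$.
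\end{definition}

\begin{definition}\label{def2}
Scaled beta law: for $u,n>0$, $\mathrm{B}(u,n,1)$ has density $nv^{n-1}/u^n$ on
$(0,u)$. For $n=0$ it is the point mass at $0$, so that an interval without
events imposes no slice constraint.
\end{definition}

\begin{definition}\label{def3}
Truncated gamma law: for real $a$ and $b,\tau_0>0$, $\mathrm{TG}(a,b,\tau_0)$
has density proportional to $\tau^{a-1}e^{-b\tau}$ on $[\tau_0,\infty)$.
\end{definition}

\begin{lemma}\label{lm1}
Let $f$ be a probability density on a Borel set
$\mathcal{C}\subseteq\mathbb{R}^d$. For $l=1,\dots,L$, let $\rho_l$ be a
probability measure on an interval $I_l$, and let
$g_l:\mathcal{C}\times I_l\to[0,1]$ be measurable and nonincreasing in its
second argument. Suppose that $G_l(\bfeta)=\int g_l(\bfeta,s)\,\rho_l(ds)>0$ for
all $\bfeta\in\mathcal{C}$, and put
\[
\delta=\int_{\mathcal{C}}f(\bfeta)\prod_lG_l(\bfeta)\,d\bfeta\in(0,1],
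\qquad
\pi(\bfeta)=\delta^{-1}f(\bfeta)\prod_lG_l(\bfeta).
\]
Let $K$, with density $k$, be the kernel that moves from $\bfeta'$ to $\bfeta$
as follows.
\begin{enumerate}[label=(\roman*)]
\item Independently for each $l$, draw $\xi_l$ from $\rho_l$ reweighted by
$g_l(\bfeta',\cdot)$.
\item Draw $\bfeta$ from the density
$p(\bfeta\mid\bfxi)\propto f(\bfeta)\prod_lg_l(\bfeta,\xi_l)$, taking $p=f$ if
this product has integral zero.
\end{enumerate}
Then $K$ is reversible for the law $\Pi$ with density $\pi$. Moreover
$k(\bfeta\mid\bfeta')\ge\delta\pi(\bfeta)$ and
$\|K^n(\bfeta',\cdot)-\Pi\|_{\mathrm{TV}}\le(1-\delta)^n$ for all
$\bfeta,\bfeta'\in\mathcal{C}$ and $n\ge1$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lm1}]
Steps (i) and (ii) are the two conditionals of the joint law
$\delta^{-1}f(\bfeta)\,d\bfeta\prod_lg_l(\bfeta,\xi_l)\rho_l(d\xi_l)$, whose
$\bfeta$-marginal is $\Pi$. If $\bfeta'\sim\Pi$, then $\bfeta'$ and $\bfeta$ are
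independent and identically distributed given $\bfxi$. Hence $K$ is reversible
and $\Pi K=\Pi$.

Since $g_l\le1$, the normalizing integral in (ii) is at most $\int f=1$. Thus
\begin{equation}\label{norm}
p(\bfeta\mid\bfxi)\ge f(\bfeta)\prod_lg_l(\bfeta,\xi_l).
\end{equation}
Since $g_l$ is nonincreasing,
$\{g_l(\bfeta,s)-g_l(\bfeta,t)\}\{g_l(\bfeta',s)-g_l(\bfeta',t)\}\ge0$ for all
$s,t\in I_l$. Integrating against $\rho_l(ds)\rho_l(dt)$ gives Chebyshev's
inequality
\begin{equation}\label{cheb}
\int g_l(\bfeta,s)\,g_l(\bfeta',s)\,\rho_l(ds)\ge G_l(\bfeta)\,G_l(\bfeta').
\end{equation}
Average \eqref{norm} over the independent draws in (i) and apply \eqref{cheb}:
\[
k(\bfeta\mid\bfeta')
\ge f(\bfeta)\prod_l\frac{\int g_l(\bfeta,s)\,g_l(\bfeta',s)\,\rho_l(ds)}{G_l(\bfeta')}
\ge f(\bfeta)\prod_lG_l(\bfeta)=\delta\pi(\bfeta).
\]

If $\delta=1$, then $K=\Pi$. Otherwise $K=\delta\Pi+(1-\delta)R$ for a Markov
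kernel $R$, and $\Pi K=\Pi$ gives $\Pi R=\Pi$. By induction
$K^n-\Pi=(1-\delta)^n(R^n-\Pi)$, which proves the total variation bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Apply Lemma~\ref{lm1} on $\mathcal{C}_0$, with $f$ from \eqref{f} and the
following $N+J+1$ auxiliary variables:
\begin{equation}\label{table}
\renewcommand{\arraystretch}{1.35}
\begin{array}{c|c|c|c}
\xi_l & I_l & \text{reference law }\rho_l & \text{weight }g_l(\bfeta,\xi_l)\\ \hline
\omega_i & (0,\infty) & \mathrm{PG}(y_i+\epsilon,0) & \exp(-\omega_i\psi_i^2/2)\\
v_j & [0,u^+_{\alpha,j}] & \mathrm{B}(u^+_{\alpha,j},n_{\alpha,j},1) & \ind(v_j\le u_{\alpha,j})\\
\tau & [\tau_0,\infty) & \mathrm{TG}(a,b_0,\tau_0) & \exp\{-(\tau-\tau_0)\|\uB\|^2/2\}
\end{array}
\end{equation}
Each weight lies in $[0,1]$ and is nonincreasing on $I_l$. The means $G_l$ are
the positive factors in \eqref{G}, so $\prod_lG_l=G$. It remains to check that
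the lemma describes the chain \eqref{mcmc} and the target \eqref{post}.

By Definitions~\ref{def1}--\ref{def3} and $0<u_{\alpha,j}<u_{\alpha,j}^+$,
reweighting the reference laws gives the first three lines of \eqref{mcmc}. For
the fourth line, the last $M$ entries of $\mathbf{b}$ vanish, so the weight of
$\tau$ turns $\mathbf{A}(\tau_0)$ in \eqref{f} into $\mathbf{A}(\tau)$. Hence
$f\prod_lg_l$ is a constant multiple of
\begin{equation}\label{joint}
\ind(\bfeta\in\mathcal{C}_0,\ \mathbf{v}\le\ua)
\exp\Big\{\boldsymbol{\kappa}^\top\mathbf{M}\bfeta-\tfrac12\sum_i\omega_i\psi_i^2
-\tfrac12(\bfeta-\mathbf{b})^\top\mathbf{A}(\tau)(\bfeta-\mathbf{b})\Big\}.
\end{equation}
Up to terms free of $\bfeta$, the exponent is
$-\tfrac12\bfeta^\top\mathbf{Q}\bfeta+\boldsymbol{\mu}^\top\bfeta$, as required.
Finally, integrate \eqref{joint} against the reference laws. The identity
\[
e^{\kappa_i\psi_i}\{2\cosh(\psi_i/2)\}^{-(y_i+\epsilon)}
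=\frac{e^{y_i\psi_i}}{(1+e^{\psi_i})^{y_i+\epsilon}}
\]
shows that $fG$ is proportional to \eqref{post}. Thus
$\pi(\bfeta\mid\mathbf{y})=f(\bfeta)G(\bfeta)/\delta$, and Lemma~\ref{lm1} gives
both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
We have $\pi(\cdot\mid\mathbf{y})=fG/\delta\le f/\delta$, and $f$ is at most a
constant times a Gaussian density.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor1}]
For $y\in\{0,1\}$, the function $e^{-\lambda}(1+\lambda/\epsilon)^{y+\epsilon}$
of $\lambda\ge0$ has logarithmic derivative $(y-\lambda)/(\epsilon+\lambda)$. It
is largest at $\lambda=y$, where it is at most
$e^{-y+y(y+\epsilon)/\epsilon}=e^{y/\epsilon}$. Hence $0<W\le1$, and by
Theorem~\ref{thm1} accepted moves have density
\[
k(\bfeta\mid\bfeta')\min\{1,W(\bfeta)/W(\bfeta')\}
\ge\delta\,\pi(\bfeta\mid\mathbf{y})W(\bfeta)
=\delta_{\mathrm{PH}}\,\pi_{\mathrm{PH}}(\bfeta\mid\mathbf{y}).
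\]
Multiplying the left side by $\pi(\bfeta'\mid\mathbf{y})W(\bfeta')$ gives
$\pi(\bfeta'\mid\mathbf{y})k(\bfeta\mid\bfeta')\min\{W(\bfeta'),W(\bfeta)\}$,
which is symmetric in $\bfeta$ and $\bfeta'$ because $K$ is reversible. The
corrected chain therefore leaves $\pi_{\mathrm{PH}}$ invariant. The last
paragraph of the proof of Lemma~\ref{lm1}, which uses only invariance and the
minorization, now gives the bound.
\end{proof}

\end{document}
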